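# ON THE BEST FACTOR IN COERCIVITY CONDITIONS FOR ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khatibzadeh and Rezaei gave two coercivity conditions for an m-accretive operator, one for the existence of a zero and one for the zero set to be nonempty and bounded. Both contain the factor $1/2$, which we replace by a parameter $\theta\in(0,1]$. Using the recent fixed point theorem for reflexive spaces, we prove both criteria in every reflexive space $X$ for $\theta\le 1/k(X)$, where $k(X)\le 2$ is the radial constant. In infinite-dimensional $L^p$, $1<p<\infty$, this range is explicit and exact for both criteria. For operators with compact resolvents in reflexive spaces, the criteria also hold for $\theta<1/\beta(X)$, where $\beta(X)\le k(X)$ is defined through minimal points of the unit ball. For $\theta>1/\beta(X)$ the existence criterion fails for some m-accretive operator. This determines its critical factor in every finite-dimensional space. Among smooth spaces of dimension at least three, $\theta=1$ is allowed only in Hilbert spaces.

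**Key Words and Phrases:** Accretive operator, coercivity condition, best constant, minimal point, radial constant, reflexivity.

**2020 Mathematics Subject Classification:** 47H06, 47H09, 47H10, 46B20.

## 1. Introduction

**1.1. Preliminaries.** Throughout, $X$ is a real Banach space of dimension at least two, $B_X$ is its closed unit ball, and
$$J(u)=\{j\in X^*:\langle u,j\rangle=\|u\|^2=\|j\|^2\}.$$
We write $\langle y,u\rangle_+$ and $\langle y,u\rangle_-$ for the maximum and the minimum of $\langle y,j\rangle$ over $j\in J(u)$. Thus $\langle -y,u\rangle_+=-\langle y,u\rangle_-$. The identity $\langle y,j\rangle=\|u\|^2-\langle u-y,j\rangle$ gives
$$\langle y,u\rangle_-\ \ge\ \|u\|\,\big(\|u\|-\|u-y\|\big).\tag{1.1}$$
The space is smooth if $J$ is single-valued. In that case $J$ is norm-to-weak* continuous.

An operator $A:X\to2^X$ with domain $D(A)$ is accretive if $\langle y_1-y_2,x_1-x_2\rangle_+\ge0$ whenever $y_i\in Ax_i$. For $\lambda>0$, its resolvent $\mathcal J_\lambda=(I+\lambda A)^{-1}$ is nonexpansive on $R(I+\lambda A)$, and
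$$\lambda^{-1}(a-\mathcal J_\lambda a)\in A\mathcal J_\lambda a,\qquad \operatorname{Fix}(\mathcal J_\lambda)=A^{-1}(0);$$
see [1]. We call an accretive operator *admissible* if it comes with a nonempty closed convex set $C$ such that
$$D(A)\subset C\subset R(I+\lambda A)\quad\text{for all }\lambda>0.$$
The m-accretive operators are those for which one can take $C=X$, and for them we always do so. An m-accretive operator has *compact resolvents* if each $\mathcal J_\lambda$ maps bounded sets to relatively compact sets.

Two standard examples will be used. First, if $C$ is nonempty, closed and convex and $T:C\to C$ is nonexpansive, then $I-T$ is admissible, by (1.1) and the contraction principle. Second, let $P$ be a linear projection of norm one onto a subspace $Y$, let $0\ne y_0\in Y$, and put
$$D(A)=Y,\qquad Ax=y_0+\ker P.\tag{1.2}$$
If $u\in Y$ and $j\in J(u)$, then $P^*j$ belongs to $J(u)$ and vanishes on $\ker P$, so $A$ is accretive. It is m-accretive, with $\mathcal J_\lambda a=Pa-\lambda y_0$, and it has no zero. Its resolvents are compact when $\dim Y<\infty$.

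The space $X$ has the *fixed point property* if every nonexpansive self-map of a nonempty bounded closed convex subset of $X$ has a fixed point. Uniformly convex spaces have this property [3]. By Theorem 1.1 of the recent preprint [12], so does every real reflexive Banach space. We use [12] only to apply Theorems 2.1 and 2.2 to arbitrary reflexive spaces. Theorems 2.4 and 2.6–2.8 do not depend on it.

The rest of this section explains the problem and introduces the conditions and the constants. Section 2 contains the criteria for zeros and the examples showing their limits. Section 3 treats nonexpansive mappings.

**1.2. Some Motivations.** A coercivity condition asks that each distant point $x$ can be tested against a point $v$ nearer to a fixed centre. The larger the region from which $v$ may be chosen, the easier the condition is to verify.

**Monotone Inclusions.** For maximal monotone operators, Zhang, He and Jiang [17] work with the restriction $\|v\|<\|x\|$. For accretive operators, Khatibzadeh and Rezaei [9] require $\|v-z\|<\frac12\|x-z\|$. We ask how much of this loss is forced by the geometry of the space.

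**Evolution Equations.** The zeros of $A$ are the stationary solutions of $u'+Au\ni0$. Such equations are often posed in $L^p$, and their operators often have compact resolvents. Both situations receive separate treatment below.

**1.3. Coercivity Conditions.** Existence of zeros under boundary and boundedness conditions is studied, for instance, in [7, 10, 14]. The first two conditions below are those of [9] with a free factor. The third is weaker than both.

**Definition 1.1** Let $A$ be admissible and $0<\theta\le1$. Each of the following conditions asks for $\rho>0$ and $z\in C$ such that the stated property holds for all $x\in D(A)$ with $\|x-z\|>\rho$.

- $(A_\theta)$ Some $v\in D(A)$ with $\|v-z\|<\theta\|x-z\|$ satisfies $\langle y,x-v\rangle_+\ge0$ for all $y\in Ax$.
- $(B_\theta)$ Some $v\in D(A)$ with $\|v-z\|<\theta\|x-z\|$ and some $w\in Av$ satisfy $\langle w,x-v\rangle_->0$.
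- $(C_\theta)$ For each $y\in Ax$, some $v\in X$ with $\|v-z\|<\theta\|x-z\|$ satisfies $\langle y,x-v\rangle_+\ge0$.

The conditions become weaker as $\theta$ increases. Conditions (A″), (B″) of [9] are $(A_{1/2})$, $(B_{1/2})$. Conditions (A), (B) of [9] are $(A_1)$, $(B_1)$ with $z=0$.

The choice of a functional in $J(x-v)$ is left implicit in [9], and it matters only in nonsmooth spaces. The lower bracket is needed in $(B_\theta)$. Indeed, on $\ell_1^2$ the m-accretive operator $A(s,0)=\{0\}\times\mathbb R$ satisfies the version with the upper bracket, although its zero set is a line.

**Proposition 1.2** *We have $(B_\theta)\Rightarrow(A_\theta)\Rightarrow(C_\theta)$. Moreover, $(B_\theta)$ implies that $A^{-1}(0)$ is bounded.*

*Proof.* Take $x,v,w$ as in $(B_\theta)$, and let $y\in Ax$. Accretivity gives $j\in J(x-v)$ with $\langle y,j\rangle\ge\langle w,j\rangle>0$. This proves $(A_\theta)$. It also shows that $y\neq0$, so every zero lies within distance $\rho$ of $z$. The second implication is immediate. ∎

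Theorem 2.1 of [9] states that, in a separable reflexive space, an m-accretive operator has a zero exactly when $(A_{1/2})$ holds. Theorem 2.2 of [9] states that, if the space is also strictly convex, the zero set is nonempty and bounded exactly when $(B_{1/2})$ holds. We use neither theorem. In the proof of the first, the point obtained in the limit depends on a previously fixed element of the graph, so the final appeal to maximality is not justified as written.

The resolvent estimate of [9] is correct, however. Together with [12] and the classical passage from bounded resolvents to zeros (see [10, 14]), it already gives the existence criterion with factor $1/2$ in every reflexive space. We take that case as known, and our concern is how far beyond it one can go.

**1.4. Two Geometric Constants.** Put
$$k(X)=\sup\{\|w-\langle w,j\rangle e\|:\ \|w\|\le1,\ \|e\|=1,\ j\in J(e)\}.$$
This is a form of the radial constant studied in [6, 16]. Clearly $1\le k(X)\le2$, and $k(X)=1$ in Hilbert spaces.

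We call $x\in X$ *weakly minimal* if for every $x'\in X$ there is $v\in B_X$ with $\|x-v\|\le\|x'-v\|$. In other words, no point is strictly closer than $x$ to every point of $B_X$. This is a variant of the minimal points of Beauzamy and Maurey [2]. Put
$$\beta(X)=\sup\{\|x\|:\ x\text{ is weakly minimal}\}.$$

**Proposition 1.3** *(a) If $\langle x,x-v\rangle_-\le0$, then $\|x\|\le k(X)\|v\|$.*

*(b) $1\le\beta(X)\le k(X)$.*

*Proof.* (a) We may assume that $u=x-v\ne0$. Let $e=u/\|u\|$, and choose $j\in J(e)$ with $\langle x,j\rangle\le0$. Then $\langle v,j\rangle\le-\|u\|$, so $s=-\|u\|/\langle v,j\rangle$ lies in $(0,1]$. The estimate follows from
$$x=v+\|u\|e=(1-s)v+s\big(v-\langle v,j\rangle e\big).$$

(b) Every $x\in B_X$ is weakly minimal, as one sees by taking $v=x$. Now let $\|x\|>k(X)$, and choose $x'=tx$ with $0<t<1$ and $\|x'\|>k(X)$. For $v\in B_X$ and $j\in J(x'-v)$, part (a) gives $\langle x',j\rangle>0$. Hence
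$$\|x-v\|\,\|x'-v\|\ge\langle x-v,j\rangle=\|x'-v\|^2+(t^{-1}-1)\langle x',j\rangle>\|x'-v\|^2 .$$
Thus $x$ is not weakly minimal. ∎

## 2. Main results

Since $1/2\le1/k(X)$, the first two theorems contain the two theorems of [9], without separability or strict convexity.

**Theorem 2.1** *Let $X$ be reflexive or, more generally, have the fixed point property. Let $A$ be admissible and $0<\theta\le1/k(X)$. Then $A$ has a zero if and only if $(A_\theta)$ holds, and also if and only if $(C_\theta)$ holds.*

*Conversely, for every $X$ and every $\theta\in(1/k(X),1]$, some admissible operator satisfies $(C_\theta)$ and has no zero.*

*Proof.* **Only if part.** If $0\in Ax_0$, accretivity gives $(A_\theta)$ with $z=v=x_0$. This holds for every $\theta>0$.

**If part.** By Proposition 1.2 it suffices to assume $(C_\theta)$. Put $x_n=\mathcal J_nz$ and $y_n=(z-x_n)/n\in Ax_n$. If $\|x_n-z\|>\rho$, there is $v$ with $\|v-z\|<\theta\|x_n-z\|$ and $\langle x_n-z,x_n-v\rangle_-\le0$. Proposition 1.3(a), applied to $x_n-z$ and $v-z$, gives
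$$\|x_n-z\|\le k(X)\|v-z\|<\|x_n-z\|,$$
which is impossible. Hence $\|x_n-z\|\le\rho$ for all $n$. Since $x_n=\mathcal J_1(x_n+y_n)$, we have $\|x_n-\mathcal J_1x_n\|\le\rho/n$. Therefore the bounded closed convex set
$$\{a\in C:\ \limsup_n\|a-x_n\|\le\rho\},$$
which contains $z$, is invariant under $\mathcal J_1$. A fixed point of $\mathcal J_1$ in this set is a zero of $A$.

**Sharpness.** Let $\theta>1/k(X)$. There are a unit vector $e_0$, a functional $j\in J(e_0)$ and a vector $w$ with $\|w\|<\theta$ such that $e=w-\langle w,j\rangle e_0$ has norm one. The vector $u=e-w$ is a multiple of $e_0$, and $\langle e,j\rangle=0$. Hence
$$\|u+te\|\ge|\langle u,j\rangle|=\|u\|\qquad(t\in\mathbb R),$$
and the convex function $t\mapsto\|u+te\|$ is nonincreasing on $(-\infty,0]$.

Choose $\eta>0$ with $\|w\|+\eta<\theta$. Let $C=\mathbb Re$ and $Tx=x+e$. If $x=se$ with $s\ge1/\eta$, then $v=s(w+\eta e)$ satisfies $\|v\|<\theta\|x\|$ and
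$$\|Tx-v\|=s\|u+(s^{-1}-\eta)e\|\le s\|u-\eta e\|=\|x-v\|.$$
If $s\le-1$, the inequality $\|Tx-v\|\le\|x-v\|$ holds with $v=0$. In both cases (1.1) gives $\langle x-Tx,x-v\rangle_-\ge0$. So $I-T$ satisfies $(C_\theta)$ with $z=0$, and it has no zero. ∎

**Theorem 2.2** *Let $X$ be reflexive or, more generally, have the fixed point property. Let $A$ be admissible and $0<\theta\le1/k(X)$. Then $A^{-1}(0)$ is nonempty and bounded if and only if $(B_\theta)$ holds.*

*Proof.* **If part.** Combine Proposition 1.2 and Theorem 2.1.

**Only if part.** This part works for every $\theta\in(0,1]$. It uses an invariant intersection of two balls, a device familiar from the metric convexity of fixed point sets (cf. Bruck [4]).

Fix a zero $z$, and choose $r>0$ such that every zero is at distance less than $r$ from $z$. Let $x\in D(A)$ with $\|x-z\|>r/\theta$. It suffices to find $v\in D(A)$ and $w\in Av$ with $\|v-z\|\le r$ and $\langle w,x-v\rangle_->0$. Suppose that there are none, and consider
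$$K=\{a\in C:\ \|a-z\|\le r,\ \|a-x\|\le\|x-z\|-r\}.$$
This set is bounded, closed and convex, and it contains a point of the segment $[z,x]$.

Let $a\in K$ and $v=\mathcal J_1a$. Then $\|v-z\|\le r$ and $a-v\in Av$. Our supposition and (1.1) give
$$0\ge\langle a-v,x-v\rangle_-\ge\|x-v\|\big(\|x-v\|-\|x-a\|\big).$$
Thus $\|x-v\|\le\|x-a\|$, and so $v\in K$. Hence $\mathcal J_1$ has a fixed point in $K$. But every point of $K$ is at distance exactly $r$ from $z$, which contradicts the choice of $r$. ∎

The proof of Theorem 2.1 solves $x=\mathcal J_\lambda z$ with a fixed point $z$. To pass the bound $1/k(X)$, we let this point depend on $x$, using the following selection.

**Lemma 2.3** *Let $X$ be reflexive and $0<\theta<1/\beta(X)$. There are $q<1$ and a continuous map $Q:X\to X$ such that $\|Qx\|\le q\|x\|$ for all $x$, and*
$$\|Qx-v\|<\|x-v\|\qquad\text{whenever }x\ne0,\ \|v\|\le\theta\|x\|.\tag{2.1}$$

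*Proof.* Write $\beta=\beta(X)$. Choose $\delta>0$ so small that, with $\sigma=\theta+\delta$, we have $q:=\beta\sigma+\delta<1$. Write $a\preceq b$ if $\|a-v\|\le\|b-v\|$ for all $v\in\sigma B_X$, and $a\prec b$ if all these inequalities are strict. By the definition of $\beta$ and scaling, every $b$ with $\|b\|>\beta\sigma$ admits some $a\prec b$.

Fix a unit vector $b$, and take $a_0\prec b$. For each $a$, the set $\{a':a'\preceq a\}$ is nonempty, bounded, closed and convex, hence weakly compact. So every chain for $\preceq$ has a lower bound. Zorn's lemma gives $a\preceq a_0$ such that $a'\preceq a$ implies $a\preceq a'$. No point $a'$ then satisfies $a'\prec a$. Denoting this $a$ by $a_b$, we have
$$a_b\prec b,\qquad\|a_b\|\le\beta\sigma .$$

Suppose that $\|x-b\|<\delta$. Then $\|x-b+a_b\|\le q$. Moreover, if $\|v\|\le\theta$, then $v'=v+b-x$ lies in $\sigma B_X$, and
$$\|(x-b+a_b)-v\|=\|a_b-v'\|<\|b-v'\|=\|x-v\|.$$

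Let $(\varphi_b)$ be a locally finite continuous partition of unity on the unit sphere, with $\varphi_b(x)=0$ when $\|x-b\|\ge\delta$. For $\|x\|=1$ put
$$Qx=\sum_b\varphi_b(x)\,(x-b+a_b).$$
By convexity of the norm, both required estimates hold on the sphere. Extend $Q$ by positive homogeneity, with $Q0=0$. Continuity at $0$ follows from $\|Qx\|\le q\|x\|$. ∎

**Theorem 2.4** *(a) Let $X$ be reflexive, let $A$ be m-accretive with compact resolvents, and let $0<\theta<1/\beta(X)$. Then each of $(A_\theta)$ and $(C_\theta)$ is equivalent to $A^{-1}(0)\ne\emptyset$. Condition $(B_\theta)$ is equivalent to $A^{-1}(0)$ being nonempty and bounded.*

*(b) Let $X$ be arbitrary and $1/\beta(X)<\theta\le1$. There is a continuous affine m-accretive operator $X\to X$ that satisfies $(A_\theta)$ and has no zero. There is also an m-accretive operator with compact resolvents that satisfies $(C_\theta)$ and has no zero.*

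*In particular, if $\dim X<\infty$, then $1/\beta(X)$ is the supremum of those $\theta\in(0,1]$ for which $(A_\theta)$ characterizes the m-accretive operators having a zero.*

*Proof.* (a) Assume $(C_\theta)$. After a translation we may take $z=0$. Let $Q$ be given by Lemma 2.3. Since
$$\|\mathcal J_nQx\|\le\|\mathcal J_n0\|+q\|x\|,$$
the continuous compact map $\mathcal J_nQ$ leaves a sufficiently large closed ball invariant. Schauder's theorem gives $x_n=\mathcal J_nQx_n$, and so
$$y_n:=\tfrac1n(Qx_n-x_n)\in Ax_n .$$
If $x_n\ne0$ and $\|v\|<\theta\|x_n\|$, then (1.1) and (2.1) give
$$-n\langle y_n,x_n-v\rangle_+=\langle x_n-Qx_n,x_n-v\rangle_-\ge\|x_n-v\|\big(\|x_n-v\|-\|Qx_n-v\|\big)>0 .$$
Condition $(C_\theta)$ therefore forces $\|x_n\|\le\rho$, and hence $\|y_n\|\le2\rho/n$. By compactness, the sequence $x_n=\mathcal J_1(x_n+y_n)$ has a convergent subsequence. Its limit is fixed by $\mathcal J_1$, so it is a zero of $A$.

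The remaining implications follow from Proposition 1.2 and the only if parts of Theorems 2.1 and 2.2. In the latter, Schauder's theorem supplies the fixed point in $K$.

(b) Choose a weakly minimal point $be$, where $\|e\|=1$ and $b>1/\theta$. By scaling and symmetry, for all $a\in\mathbb Re$ and $x'\in X$ there is $v$ with
$$\|v\|\le\|a\|/b,\qquad\|a-v\|\le\|x'-v\|.\tag{2.2}$$
Take $j\in J(e)$, and put $Px=\langle x,j\rangle e$ and $Tx=Px+e$. The map $T$ is nonexpansive. It has no fixed point, because $\langle Tx-x,j\rangle=1$. Apply (2.2) with $a=Tx$ and $x'=x$. The resulting point $v$ satisfies $\|Tx-v\|\le\|x-v\|$ and, when $\|x\|$ is large,
$$\|v\|\le(\|x\|+1)/b<\theta\|x\|.$$
By (1.1), the m-accretive operator $I-T$ satisfies $(A_\theta)$ with $z=0$.

For the second example, let $A$ be the operator (1.2) for this $P$ and $y_0=e$. Given $0\ne x\in\mathbb Re$ and $y\in Ax$, choose $t>0$ with $\|x\|/b+t\|y\|<\theta\|x\|$. Let $v_0$ be given by (2.2) for $a=x$ and $x'=x+ty$, and put $v=v_0-ty$. Then $\|v\|<\theta\|x\|$ and $\|(x-v)-ty\|\le\|x-v\|$. By (1.1), $\langle y,x-v\rangle_-\ge0$. This proves $(C_\theta)$.

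The last assertion follows because all resolvents are compact in finite dimensions. ∎

**Example 2.5** In $\ell_\infty^2$ the point $(2,0)$ is weakly minimal. It is at distance $1$ from both $(1,1)$ and $(1,-1)$, and no point is closer to both. Hence $\beta(\ell_\infty^2)=2$, and $(A_{1/2})$ cannot be replaced by any $(A_\theta)$ with $\theta>1/2$ in this space.

By contrast, $\beta(X)=1$ for every strictly convex plane $X$. To see this, let $\|x\|=1+t$ with $t>0$, and let $f$ be a functional of norm one with $f(x)=\|x\|$. Choose $y$ with $f(y)=1$ in the kernel of a norming functional of a nonzero vector of $\ker f$. For $h\in\ker f$, the convex function $s\mapsto\|h+sy\|$ is smallest at $0$. By strict convexity it is strictly increasing on $[0,\infty)$. If $v\in B_X$, then $x-v=h+sy$ with $h\in\ker f$ and $s\ge t$, so $\|x-ty-v\|<\|x-v\|$. Thus $x$ is not weakly minimal. In such a plane, Theorem 2.4(a) applies to every m-accretive operator and every $\theta<1$.

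We turn to $L^p$, where no compactness is needed and the answer is exact for both criteria. For $1<p<\infty$, with conjugate exponent $p'$, let
$$C_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{p'-1}+(1-t)^{p'-1}\big)^{1/p'} .$$
We use the following result of Franchetti [6] and Móri [11]; see also [15, Section 1]. Every real random variable $\zeta\in L^p$ satisfies
$$\|\zeta-\mathbb E\zeta\|_p\le C_p\|\zeta\|_p,\tag{2.3}$$
and equality holds for some nonconstant $\zeta$ with two values. For instance, $1/C_2=1$, $1/C_3=0.912\ldots$ and $1/C_4=0.825\ldots$.

**Theorem 2.6** *Let $X=L^p(\mu)$ be infinite-dimensional, $1<p<\infty$, and let $0<\theta\le1$. The following are equivalent.*

*(i) $\theta\le1/C_p$.*

*(ii) An m-accretive operator on $X$ has a zero if and only if it satisfies $(A_\theta)$.*

*(iii) An m-accretive operator on $X$ has a nonempty bounded zero set if and only if it satisfies $(B_\theta)$.*

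*Proof.* Write $\psi(t)=|t|^{p-1}\operatorname{sgn}t$.

**(i) implies (ii) and (iii).** Let $\|e\|=1$, so that $J(e)=\psi(e)$. On $S=\{e\neq0\}$ consider the probability measure $|e|^p\,d\mu$. For $w\in X$, the random variable $\zeta=w/e$ has mean $\langle w,J(e)\rangle$. By (2.3),
$$\|w-\langle w,J(e)\rangle e\|^p=\mathbb E|\zeta-\mathbb E\zeta|^p+\int_{S^c}|w|^p\,d\mu\le C_p^p\|w\|^p .$$
Hence $k(X)\le C_p$. Since $X$ is uniformly convex, Theorems 2.1 and 2.2 apply.

**Each of (ii) and (iii) implies (i).** Let $1/C_p<\theta\le1$. By Proposition 1.2, it suffices to construct an m-accretive operator that satisfies $(B_\theta)$ and has no zero.

Take a nonconstant two-valued $\zeta$ with equality in (2.3), and put $m=\mathbb E\zeta$. Then $\zeta-m$ never vanishes. Under the probability with density $|\zeta-m|^p/\|\zeta-m\|_p^p$, the bounded random variable $\xi=\zeta/(\zeta-m)$ satisfies
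$$\mathbb E|\xi|^p=C_p^{-p},\qquad\mathbb E\,\psi(1-\xi)=0.\tag{2.4}$$
The second identity holds because $|\zeta-m|^p\psi(1-\xi)=\psi(-m)(\zeta-m)$.

Let $Y$ be $\mathbb R^n$ with the norm $\|u\|^p=\frac1n\sum|u_i|^p$, and let $\mathbf 1=(1,\dots,1)$. Put $g(u)=\frac1n\sum\psi(u_i)$, which has the same sign as $\langle\mathbf 1,J(u)\rangle$. We claim that, if $n$ is large enough,
$$\text{every }x\in Y\setminus\{0\}\text{ admits }v\in Y\text{ with }\|v\|<\theta\|x\|\text{ and }g(x-v)>0.\tag{2.5}$$

Choose $\sigma>1/C_p$ and $\eta>0$ with $\sigma+\eta<\theta$, and set
$$c=\tfrac12\min_{|t|\le4}\big(\psi(t+\eta)-\psi(t)\big)>0 .$$
If $\|u\|\le2$, at least half of the coordinates of $u$ lie in $[-4,4]$. Since $\psi$ is increasing,
$$g(u+\eta\mathbf 1)\ge g(u)+c\qquad(\|u\|\le2).\tag{2.6}$$

By homogeneity, assume $\|x\|=1$. Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, and put $w=(x_i\xi_i)_{i\le n}$. By (2.4) and Markov's inequality,
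$$\mathbb P(\|w\|>\sigma)\le(\sigma C_p)^{-p}<1 .$$
The variable $g(x-w)=\frac1n\sum\psi(x_i)\psi(1-\xi_i)$ has mean zero. Put $M=\mathbb E\,\psi(1-\xi)^2$. Since $\max_i|x_i|^{p-1}\le n^{1-1/p}$ and $\sum|x_i|^{p-1}\le n$, its variance is
$$Mn^{-2}\sum|x_i|^{2p-2}\le Mn^{-1/p}.$$
Fix $n$, independently of $x$, such that $(\sigma C_p)^{-p}+Mc^{-2}n^{-1/p}<1$. By Chebyshev's inequality, some outcome satisfies both $\|w\|\le\sigma$ and $g(x-w)>-c$. Then $v=w-\eta\mathbf 1$ has norm less than $\theta$, and (2.6) gives $g(x-v)>0$. This proves (2.5).

Since $X$ is infinite-dimensional, it contains $n$ disjointly supported unit vectors $f_1,\dots,f_n$. Their span is isometric to $Y$, and we identify the two. By Hölder's inequality on each support, $Pa=\sum\langle a,J(f_i)\rangle f_i$ is a projection of norm one onto $Y$. Let $A$ be the operator (1.2) with $y_0=\mathbf 1$. It is m-accretive and has no zero. Since $\mathbf 1\in Av$ for all $v\in Y$, (2.5) gives $(B_\theta)$ with $z=0$. ∎

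The operator just constructed has compact resolvents. Theorem 2.4(a) and Proposition 1.3(b) therefore give
$$\beta(L^p(\mu))=k(L^p(\mu))=C_p\tag{2.7}$$
in the infinite-dimensional case. No novelty is claimed for these values themselves; compare [2, 6].

The next theorem shows that, apart from dimension two, the conditions of [17] cannot be carried over unchanged to accretive operators in any smooth non-Hilbert space.

**Theorem 2.7** *Let $X$ be smooth and $\dim X\ge3$. The following are equivalent.*

*(i) $X$ is a Hilbert space.*

*(ii) Every m-accretive operator satisfying $(A_1)$ has a zero.*

*(iii) Every m-accretive operator satisfying $(B_1)$ with $z=0$ has a zero.*

*Proof.* Theorem 2.1 gives (i)⇒(ii), and Proposition 1.2 gives (ii)⇒(iii).

Assume (iii), and let $y\ne0$. The constant operator $Ax=y$ is m-accretive and has no zero. Hence there is $x\neq0$ such that $\langle y,J(x-v)\rangle\le0$ whenever $\|v\|<\|x\|$. If $\langle u,J(x)\rangle>0$, smoothness gives $\|x-tu\|<\|x\|$ for small $t>0$. Taking $v=x-tu$, we obtain $\langle y,J(u)\rangle\le0$.

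Let $H=\ker J(x)$ and $h\in H$. Apply this conclusion to $u=\pm h+\varepsilon x$ and let $\varepsilon\downarrow0$. We get $\langle y,J(h)\rangle=0$, and therefore
$$\|h+ty\|\ge\|h\|\qquad(h\in H,\ t\in\mathbb R).$$
By a theorem of James [8], a normed space of dimension at least three in which every $y\ne0$ admits such a hyperplane $H$ is an inner product space. ∎

Finally we show that the criteria cannot hold for all equivalent norms of a nonreflexive space. The construction adapts the diagonal operator method of Fonf, Lin and Wojtaszczyk [5]. The additional point is to obtain the strict inequality in $(B_\theta)$.

**Theorem 2.8** *If $X$ is not reflexive, then for some equivalent norm there is an admissible operator that satisfies $(B_\theta)$ for every $\theta\in(0,1]$ and has no zero. If $X$ has a Schauder basis, the operator can be chosen m-accretive.*

*Proof.* By Pełczyński [13], $X$ has a nonreflexive closed subspace $Y$ with a basis. We take $Y=X$ if $X$ has a basis. By Zippin [18], $Y$ has a basis $(e_i)$ that is not boundedly complete. So there are scalars $a_i$ such that the sequence $s_n=\sum_{i\le n}a_ie_i$ is bounded and divergent.

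Let $P_n$ be the partial sum projections, with $P_0=0$, and denote the original norm by $\|\cdot\|_0$. For $u=\sum u_ie_i\in Y$ put
$$\|u\|=\sup_{n\ge0}\|u-P_nu\|_0+\sum_{i\ge1}2^{-i}\|u_ie_i\|_0 .$$
This is an equivalent norm on $Y$, and we extend it to an equivalent norm on $X$. For $n\ge1$ we have $\|u-P_nu\|\le\|u\|-2^{-n}\|u_ne_n\|_0$. Hence $L=\sum_{n\ge1}2^{-n}P_n$ satisfies
$$\|u-Lu\|\le\|u\|-\sum_{n\ge1}4^{-n}\|u_ne_n\|_0 .\tag{2.8}$$

Define $Ax=\sum_{n\ge1}2^{-n}(P_nx-s_n)$ for $x\in Y$. By (2.8), $I-A$ is a nonexpansive self-map of $Y$, so $A$ is admissible with $C=Y$. The $i$-th coordinate of $Ax$ is $2^{1-i}(x_i-a_i)$. Since $(s_n)$ diverges, $A$ has no zero. On the other hand,
$$As_N=\sum_{n>N}2^{-n}(s_N-s_n)\longrightarrow0 .$$

Let $M=\sup\|s_n\|$, and fix $x\in Y$. Choose $i$ with $x_i\ne a_i$, and put $c=4^{-i}\|(x_i-a_i)e_i\|_0>0$. Choose $t\in(0,1)$ with $t(\|x\|+M)\le1$, and then $N\ge i$ with $\|As_N\|<tc$. Put $u=x-s_N\neq0$ and $v=s_N+tu$. Then
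$$\|v\|\le M+1,\qquad x-v=(1-t)u,\qquad Av=As_N+tLu .$$
By (1.1) and (2.8), every $j\in J(u)$ satisfies
$$\langle Av,j\rangle\ge\|u\|\big(tc-\|As_N\|\big)>0 .$$
Thus $(B_\theta)$ holds with $z=0$ and $\rho=(M+1)/\theta$. ∎

**Remark 2.9** In every reflexive space, the critical factor for $(C_\theta)$ is $1/k(X)$ among admissible operators, and $1/\beta(X)$ among m-accretive operators with compact resolvents. For $(A_\theta)$ among all m-accretive operators, it lies in the interval $[1/k(X),1/\beta(X)]$. It equals $1/\beta(X)$ in finite dimensions and in $L^p$, $1<p<\infty$.

We have not determined this last factor for a general infinite-dimensional reflexive space. We also leave open the endpoint $\theta=1/\beta(X)$ when $\beta(X)<k(X)$, and the best factor for $(B_\theta)$ in general spaces.

## 3. Application to fixed point theory

For nonexpansive mappings the criterion can be stated using distances alone.

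**Corollary 3.1** *Let $C$ be a nonempty closed convex subset of a reflexive space $X$, and let $T:C\to C$ be nonexpansive. Assume one of the following:*

*(a) $0<\theta\le1/k(X)$;*

*(b) $C=X$, $\dim X<\infty$ and $0<\theta<1/\beta(X)$.*

*Then $T$ has a fixed point if and only if there are $z\in C$ and $\rho>0$ such that every $x\in C$ with $\|x-z\|>\rho$ admits $v\in X$ with*
$$\|v-z\|<\theta\|x-z\|,\qquad\|Tx-v\|\le\|x-v\| .$$
*For each $X$, neither the bound in (a) nor the bound in (b) can be replaced by a larger number in $(0,1]$. If $X=L^p(\mu)$ is infinite-dimensional and $1<p<\infty$, the bound $1/C_p$ in (a) is optimal even for $C=X$.*

*Proof.* If $Tx_0=x_0$, take $z=v=x_0$. Conversely, by (1.1) the stated condition implies $(C_\theta)$ for $I-T$. Theorem 2.1 gives a fixed point in case (a), and Theorem 2.4(a) gives one in case (b).

The fixed point free maps $T$ in the proofs of Theorems 2.1 and 2.4(b) satisfy the stated condition for $\theta>1/k(X)$ and $\theta>1/\beta(X)$, respectively. The second map is defined on all of $X$, so (2.7) gives the last assertion. ∎
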